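\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Representation Cost of Convolutional Networks\\ under Spectral Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convolutional neural networks, the spectral norm of a layer is often replaced during training by a cheaper upper bound. Yi (2020) compared two such regularizers, the norm of a reshaped filter and the sum of the spectral norms of the filter taps, and found that they perform similarly. We ask what each of them charges a whole network for computing a given convolution. The charge is the least product of the layerwise bounds over all depths, widths and $1$-Lipschitz activations. For $3\times3$ layers, the reshaping bound charges at most three times the true spectral norm. We determine the charge of the tap sum for every target, up to absolute constants: a cascade of $24$ one-dimensional Gabor-type filter banks is always near-optimal. Up to logarithms of the dynamic range of the target, the charge equals the area of a parallelogram covering its taps times a cut norm of its spectral density. In particular, a Gaussian $m\times m$ filter, whose spectral norm is of order $m\sqrt{\log m}$, costs $\Theta(m^{5/2})$. Adding two pixels at distance $m$ costs $\Theta(m)$ in exactly eight orientations and $\Theta(m^2)$ in every other fixed orientation.
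\end{abstract}

\section{Introduction}
Convolutional neural networks (CNNs) build large receptive fields by composing many layers with small filters. Their stability is usually controlled one layer at a time. The product of the spectral norms of the layers bounds the Lipschitz constant of the network and enters generalization bounds \cite{BFT}, which has led to spectral regularization and normalization \cite{YM,Miyato}.

The spectral norm of a convolutional layer is expensive to evaluate at every training step. It can be computed in the Fourier domain \cite{SGL}, and several faster upper bounds are available \cite{SF,DBA,GGR}. Our starting point is the work of Yi \cite{Yi}, who derived three bounds from the spectral density matrix of a layer and trained ResNets with two of them. One is the \emph{reshaping bound} of Singla and Feizi \cite{SF}. The other is the sum of the spectral norms of the matrix-valued taps, which we call the \emph{tap sum}. Yi recommended the tap sum, because it was considerably faster and lost only $0.3\%$ in test accuracy.

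The effect of a regularizer on the functions a network learns is described by its representation cost, i.e., the least penalty at which a given function can be computed. For CNNs this has been studied under weight decay. Two-layer linear networks with full-size filters give the $\ell_1$ norm of the Fourier transform \cite{GLSS}, and smaller filters give a semidefinite program \cite{JRG}. Deeper networks are treated in \cite{DKS,WJ}. For exact spectral norms, Kuang et al.\ \cite{Kuang} recently argued that penalizing their product makes it a tight Lipschitz bound in overparameterized networks. We are not aware of a corresponding analysis of the cheap bounds.

On one $3\times3$ layer, both cheap bounds are within a factor $9$ of the spectral norm. Over many layers this factor may compound, but a wide network may also arrange its weights so that each bound is almost tight. This raises the following question. \emph{If the network is free to choose its depth, width and weights, do the two regularizers still measure the spectral norm of the map it computes? If not, what do they measure?}

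\paragraph{Our Contributions}
We consider networks of $h\times h$ layers with stride one and arbitrary $1$-Lipschitz pixelwise activations, and take as the target an arbitrary multi-channel convolution. The answer has three parts.
\begin{itemize}
\item We characterize the cost under the tap sum up to constants that depend only on $h$ (Theorem~\ref{thm:bank}). Activations never reduce it, and any network can be replaced by a bounded number of one-dimensional filter banks separated by $1\times1$ convolutions.
\item We convert this into a formula: the cost is the area of a covering parallelogram times a cut norm of the spectral density matrix, up to logarithms of the dynamic range (Theorem~\ref{thm:cut}). For $m\times m$ targets, the worst ratio of cost to spectral norm is of exact order $m^2$. We also find the exact orders for Gabor, two-tap and random filters (Theorem~\ref{thm:examples}).
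\item The cost under the reshaping bound is at most $h$ times the spectral norm, regardless of the size of the target (Theorem~\ref{thm:reshape}).
\end{itemize}
Thus the reshaping bound remains a spectral regularizer at the level of the network. The tap sum instead favors filters that are localized in both space and frequency, and it prefers certain orientations. Notation and standard tools are collected in Section~\ref{sec:prelim}.

\section{Convolutional Neural Networks}
\subsection{Convolutional Layers and Spectral Norm Bounds}
A \emph{filter} with $s$ input and $r$ output channels is a finitely supported family of \emph{taps} $T_k\in\RR^{r\times s}$, $k\in\ZZ^2$. It maps an image $X:\ZZ^2\to\RR^s$ to the image $g\mapsto\sum_kT_kX(g-k)$. We identify the filter with its spectral density matrix
\[
F(\omega)=\sum_kT_ke^{\jmath k\cdot\omega},\qquad\omega\in[-\pi,\pi]^2,
\]
so that composition corresponds to multiplication. Its spectral norm is $\norm{F}_\infty=\max_\omega\norm{F(\omega)}$.

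Fix $h=2\rho+1\ge3$ and the window $\Kc=[-\rho:\rho]^2$. A \emph{layer} is a filter supported in $\Kc$. The tap sum and the reshaping bound of a layer are
\[
W(F)=\sum_k\norm{T_k},\qquad
B(F)=h\min\Big\{\big\lVert[T_{(l,l')}]_{l,l'=-\rho}^{\rho}\big\rVert,\ \big\lVert[T_{(l',l)}]_{l,l'=-\rho}^{\rho}\big\rVert\Big\}.
\]
Both are at least $\norm F_\infty$ \cite[Theorem 4]{Yi}. Both are at most $h^2\norm F_\infty$, since $\norm{T_k}\le\norm F_\infty$. We also use $W$ for filters that are not layers.

\subsection{Representation Cost}
A \emph{network} of depth $L$ is a composition $\varsigma_L\circ F_L\circ\dots\circ\varsigma_1\circ F_1$. Here the $F_i$ are layers with arbitrary numbers of channels, and each $\varsigma_i$ applies one $1$-Lipschitz map to the channel vector of every pixel. This covers biases, ReLU and sorting activations. The network is \emph{linear} if every $\varsigma_i$ is the identity. It \emph{computes} $F$ if it agrees with $F$ on all images. Define
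\[
\Rc_L(F)=\inf\Big\{\prod_{i=1}^LW(F_i):\ \text{a network with layers $F_1,\dots,F_L$ computes $F$}\Big\}.
\]
Since the identity has tap sum one, $\Rc_L(F)$ is non-increasing in $L$. We call $\Rc(F)=\inf_L\Rc_L(F)$ the \emph{cost} of $F$. It is the best Lipschitz constant that the tap sum can certify for any network computing $F$. Our first observation removes the activations.

\begin{lemma}\label{lem:linear}
If a network with taps $T^{(i)}_k$ computes $F$, then so does a linear network of the same depth whose taps satisfy $\norm{\tilde T^{(i)}_k}\le\norm{T^{(i)}_k}$ for all $i$ and $k$.
\end{lemma}

As $W$ is submultiplicative, Lemma~\ref{lem:linear} gives $\Rc(F)\ge W(F)\ge\norm F_\infty$. The training penalty in \cite{Yi} is the sum $\sum_iW(F_i)$. By Lemma~\ref{lem:linear} and rescaling of the layers, its infimum over networks computing $F\ne0$ is
\[
L\,\Rc_L(F)^{1/L}=L+\log\Rc(F)+o(1)\qquad(L\to\infty).
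\]
So $\Rc$ describes that penalty as well.

\section{Representation Cost Analysis}\label{sec:main}
We now state the main results, deferring the proofs to Section~\ref{sec:proofs}. The letters $c,C$ denote positive constants that depend only on $h$, and $\asymp$ denotes equality up to such constants.

\subsection{Filter Bank Representation}
Let $\Dc=[-2\rho:2\rho]^2\setminus\{0\}$ be the set of differences of two positions in the window, and let $d=|\Dc|$. For $3\times3$ layers, $d=24$. For a finitely supported array $M:\ZZ^d\to\CC^{r\times s}$, put
\begin{align}\label{eq:cb}
\norm M_{\cb}=\inf\Big\{\prod_{j=0}^d\norm{Z_j}:\ M(x)=Z_dU_d^{x_d}Z_{d-1}\cdots Z_1U_1^{x_1}Z_0\ \text{ for all }x\in\ZZ^d\Big\},
\end{align}
where the $U_j$ are unitaries and the $Z_j$ are bounded operators between Hilbert spaces. This is the factorization norm of completely bounded multilinear maps \cite{CS}, but we need only its definition, which we use for any number of variables.

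Let $p_t(x)=e^{-t}t^x/x!$ be the Poisson law on $\NN=\{0,1,\dots\}$. Consider representations
\begin{align}\label{eq:bank}
F(\omega)=\sum_{x\in\NN^d}\Big(\prod_{j=1}^dp_{t_j}(x_j)\Big)M(x)\,e^{\jmath(a+x_1w_1+\dots+x_dw_d)\cdot\omega},
\end{align}
where $w_1,\dots,w_d$ is any ordering of $\Dc$, $a\in\ZZ^2$, $t_j\ge1$, and $M$ is finitely supported in $\NN^d$. Let $\Gamma(F)$ be the infimum of $\norm M_\cb$ over all such representations.

\begin{theorem}\label{thm:bank}
Every filter $F$, with any numbers of channels, satisfies
\[
c\,\Gamma(F)\le\Rc(F)\le\Gamma(F).
\]
\end{theorem}

To interpret Theorem~\ref{thm:bank}, insert a factorization of $M$ into \eqref{eq:bank}. This gives
\[
F(\omega)=e^{\jmath a\cdot\omega}Z_dG_d(\omega)Z_{d-1}\cdots Z_1G_1(\omega)Z_0,\qquad G_j(\omega)=\exp\big(t_j(U_je^{\jmath w_j\cdot\omega}-I)\big).
\]
In the spectral representation of $U_j$, the factor $G_j$ acts on each channel separately, by a plane wave under a Poisson envelope along $w_j$. It is a bank of Gabor-type filters. Shifts and banks are free, and only the $d+1$ channel mixers $Z_j$ are paid for.

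\subsection{Cut Norm Formula}
For non-parallel $u,v\in\Dc$, define the \emph{cut norm}
\begin{align}\label{eq:cut}
\norm F_{u,v}=\sup_{a,\phi,\psi}\Big\lVert\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}F(\omega)\,e^{-\jmath a\cdot\omega}\phi(u\cdot\omega)\,\psi(v\cdot\omega)\,d\omega\Big\rVert,
\end{align}
where $a\in\ZZ^2$ and $\phi,\psi$ are trigonometric polynomials of modulus at most one. For one channel and the two coordinate directions, this is the $L^\infty\to L^1$ norm of the kernel $F(\omega_1,\omega_2)$, which is equivalent to its cut norm in the sense of \cite{AN}. It is the largest correlation of $F$ with a separable filter of spectral norm one.

A \emph{frame} consists of such a pair $u,v$, a center $\mu\in\RR^2$ and scales $\alpha\ge\beta\ge1$. It gives each $k\in\ZZ^2$ coordinates $(\xi_k,\eta_k)$ through
\[
k=\mu+\xi_k\,\alpha u+\eta_k\,\beta v.
\]
The frame \emph{covers} $F$ if $|\xi_k|,|\eta_k|\le1$ whenever $T_k\ne0$. For $F\neq0$, set
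\[
\Phi(F)=\inf_{\text{frames covering }F}\alpha\beta\,\norm F_{u,v},\qquad
\kappa(F)=\frac{\norm F_\infty}{\min\{\norm{T_k}:T_k\ne0\}}.
\]

\begin{theorem}\label{thm:cut}
Let $F\ne0$ have $s$ input and $r$ output channels.
\begin{enumerate}
\item[(i)] If a frame covers $F$ and $L\ge C(\alpha^2+|\mu|)$, then $\Rc_L(F)\le Crs\,\alpha\beta\norm F_{u,v}$.
\item[(ii)] There is a frame such that, for all four choices of signs,
\[
\alpha\beta\,\big\lVert(e^{\pm\xi_k\pm\eta_k}T_k)_k\big\rVert_{u,v}\le C\,\Rc(F).
\]
\end{enumerate}
Consequently,
\begin{align}\label{eq:formula}
\frac{c\,\Phi(F)}{(1+\log\kappa(F))^2}\le\Rc(F)\le Crs\,\Phi(F).
\end{align}
\end{theorem}

\begin{remark}
Part (ii) is a converse of (i), except that it allows exponentially small taps outside the parallelogram. Such tails do occur. The binomial filter $4^{-m}(1+e^{\jmath\omega_1})^m(1+e^{\jmath\omega_2})^m$ has cost $1$, while $\Phi\ge cm$ and $\log\kappa\asymp m$. Hence at least one logarithm in \eqref{eq:formula} is necessary.
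\end{remark}

\subsection{The Reshaping Bound}
The other regularizer of \cite{Yi} behaves differently.

\begin{theorem}\label{thm:reshape}
For every filter $F$ and every $\epsilon>0$, some linear network computes $F$ with
\[
\prod_iB(F_i)\le(h+\epsilon)\norm F_\infty.
\]
The constant $h$ is optimal: every linear network computing the single-channel identity has $\prod_iB(F_i)\ge h$.
\end{theorem}

The product of the $B(F_i)$ bounds the Lipschitz constant of any network, so it is never below $\norm F_\infty$. The cost under the reshaping bound is therefore the spectral norm, up to one factor $h$ for the entire network.

\section{Examples}\label{sec:examples}
Theorem~\ref{thm:cut} often gives the exact order of the cost, without logarithmic loss. Call the lines $\RR u$, $u\in\Dc$, \emph{admissible}. For $3\times3$ layers there are eight, with slopes $0,\infty,\pm1,\pm2,\pm\frac12$. Let $\delta(k)$ be the distance from $k$ to the nearest admissible line, and let $\chi_m(x)=\max\{0,1-|x|/m\}$.

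\begin{theorem}\label{thm:examples}
The following hold for single-channel targets.
\begin{enumerate}
\item[(i)] For every $m\ge1$ and $\theta\in\RR^2$, the Gabor filter $T_k=\chi_m(k_1)\chi_m(k_2)\cos(\theta\cdot k)$ has $\Rc(F)\asymp\norm F_\infty$.
\item[(ii)] For every $k\ne0$, we have $\Rc(1+e^{\jmath k\cdot\omega})\asymp|k|\,(1+\delta(k))$.
\item[(iii)] The supremum of $\Rc(F)/\norm F_\infty$ over $m\times m$ filters is $\asymp m^2$.
\item[(iv)] An $m\times m$ filter with independent standard Gaussian taps has $\Rc(F)\asymp m^{5/2}$ with probability at least $1-Ce^{-cm}$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\caption{Orders of magnitude for networks of $3\times3$ layers. By Theorem~\ref{thm:reshape}, $\norm F_\infty$ is also the order of the cost under the reshaping bound. The entry $m\sqrt{\log m}$ is classical \cite{Kahane}.}
\label{tab:orders}
\centering
\begin{tabular}{lccc}
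\toprule
Target & $\norm F_\infty$ & $W(F)$ & $\Rc(F)$\\
\midrule
Gabor filter of radius $m$ & $m^2$ & $m^2$ & $m^2$\\
Two unit taps at offset $(m,2m)$ & $1$ & $1$ & $m$\\
Two unit taps at offset $(m,3m)$ & $1$ & $1$ & $m^2$\\
Gaussian $m\times m$ filter & $m\sqrt{\log m}$ & $m^2$ & $m^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:orders} shows that (1) the cost can exceed the tap sum of the target itself by a polynomial factor, so splitting a filter into small layers makes the bound worse; (2) the cost depends sharply on orientation; and (3) the cut norm cannot be replaced by the Fourier $L^1$ norm familiar from weight decay \cite{GLSS}, which would give $m^3$ in the last row.

\section{Conclusion}
We determined what two layerwise spectral norm bounds charge a deep network for computing a convolution. Although they are equivalent on each layer, their costs differ by as much as the area of the receptive field. The reshaping bound charges the spectral norm up to a constant. The tap sum charges area times a cut norm, and no choice of depth, width or activation avoids this.

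\section*{\Large Appendix}
Section~\ref{sec:prelim} fixes notation and records the properties of the two norms. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses extensions and limitations.

\section{Notations and Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. The imaginary unit is $\jmath$, the operator norm is $\norm\cdot$, and $A^\Hh$ is the conjugate transpose of $A$. The $j$-th unit vector is $\ev_j$, and $*$ denotes convolution of matrix-valued arrays. The binomial law is $\mathrm{Bin}(N,\epsilon)$. A \emph{modulation} of an array $M$ is an array $e^{\jmath\theta\cdot x}M(x)$ with real $\theta$.

\subsection{Factorization and Cut Norms}
The quantity \eqref{eq:cb} is finite, because the unit impulse on $\ZZ$ is a matrix coefficient of the powers of the bilateral shift. It is a norm. For the triangle inequality, scale two factorizations so that the inner $Z_j$ have norm one and $\norm{Z_0}=\norm{Z_d}$, and take their direct sum. The norm is invariant under translations and modulations, which can be absorbed in the $Z_j$ and $U_j$. Concatenating factorizations gives
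\begin{align}\label{eq:tensor}
\norm{M_d(x_d)\cdots M_1(x_1)}_\cb\le\prod_j\norm{M_j}_\cb.
\end{align}
For arrays $A,A'$ in one variable we have
\begin{align}\label{eq:conv}
\norm{A'*A}_\cb\le\Big(\sum_y\norm{A'(y)}^2\Big)^{1/2}\Big(\sum_y\norm{A(y)}^2\Big)^{1/2}.
\end{align}
Indeed, $(A'*A)(x)=Z_1U^xZ_0$ with $Z_0z=(A(y)z)_{y\in\ZZ}$, $(Uf)(y)=f(y+1)$ and $Z_1f=\sum_yA'(y)f(-y)$.

Write $\phi(\theta)=\sum_x\phi_xe^{-\jmath x\theta}$, and likewise for $\psi$. The matrix inside the norm in \eqref{eq:cut} is then
\begin{align}\label{eq:cuttaps}
\sum_{x,y\in\ZZ}T_{a+xu+yv}\,\phi_x\psi_y .
\end{align}
Moving $a$ within a coset of $\ZZ u+\ZZ v$ amounts to multiplying $\phi,\psi$ by characters. The cut norm is invariant under translations and modulations of the taps, and
\begin{align}\label{eq:cutbasic}
\max_k\norm{T_k}\le\norm F_{u,v}\le\frac1{(2\pi)^2}\int\norm{F(\omega)}\,d\omega\le\norm F_\infty .
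\end{align}
Averaging modulations gives the following \emph{contraction property}. If $f$ is the characteristic function of a probability measure on $\RR$, and $\zeta_k$ is a real affine function of $k$, then replacing $T_k$ by $f(\zeta_k)T_k$ does not increase the cut norm. We use it for $f(x)=1/\cosh x$, $e^{-|x|}$ and $\chi_m(x)$.

Finally, we need Grothendieck's theorem \cite[Theorem 2.1]{Pisier}. For a bounded bilinear form $\Lambda$ on $C(S_1)\times C(S_2)$, with $S_1,S_2$ compact, there are probability measures $\nu_1,\nu_2$ such that
\[
|\Lambda(\phi,\psi)|\le K_G\norm\Lambda\,\norm\phi_{L^2(\nu_1)}\norm\psi_{L^2(\nu_2)},
\]
where $K_G$ is an absolute constant. Apply this on the circle to $\Lambda(\phi,\psi)=\sum M(x,y)\phi_x\psi_y$, for a scalar array $M$. Then $\Lambda(\phi,\psi)=\int(Z\phi)\psi\,d\nu_2$ for an operator $Z:L^2(\nu_1)\to L^2(\nu_2)$ of norm at most $K_G\norm\Lambda$. If $U_i$ is multiplication by $e^{-\jmath\theta}$ on $L^2(\nu_i)$, then $M(x,y)=\langle U_2^yZU_1^x1,1\rangle$. Hence
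\begin{align}\label{eq:GT}
\norm M_\cb\le K_G\sup_{|\phi|,|\psi|\le1}\Big|\sum_{x,y}M(x,y)\phi_x\psi_y\Big|.
\end{align}
This is the known description of Fourier transforms of bimeasures \cite{GS}.

\section{Proofs of Main Theorems}\label{sec:proofs}
\subsection{Proof of Lemmas}
In a linear network, the hidden channel spaces may be taken to be arbitrary real or complex Hilbert spaces without any gain. To see this, regard them as real spaces, restrict the input to $\RR^s$, and take the real part of the output. Then restrict the $i$-th hidden space to the span of all products of taps of the first $i$ layers applied to $\RR^s$. This span has dimension at most $sh^{2i}$. No tap norm increases, and a target with real taps is still computed.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\Sc$ be the set of filters computed by linear networks of depth $L$ that obey the stated bounds on the taps. It is compact, because the widths can be bounded as above. It is also convex. To compute $\epsilon F'+(1-\epsilon)F''$, take the direct sum of the two networks, absorb the isometry $z\mapsto(\sqrt\epsilon z,\sqrt{1-\epsilon}z)$ in the first layer, and absorb the transpose of the corresponding isometry in the last layer.

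Fix $n>2\rho L$ and consider $n$-periodic images. For a linear map $J$ between such images, with blocks $J(g',g)$ indexed by pixels in $\ZZ_n^2$, define its mean filter by
\[
\bar J_k=n^{-2}\sum_gJ(g+k,g),\qquad k\in[-\rho L:\rho L]^2.
\]
By locality, $F$ is supported in this square. So $F$ is the mean filter of its own action.

Suppose first that the activations are smooth. The Jacobian of the network at any input is
\[
J=\Big(\sum_k\tilde T^{(L)}_k\Big)\cdots\Big(\sum_k\tilde T^{(1)}_k\Big),\qquad \tilde T^{(i)}_k=D_i\,(S^k\otimes T^{(i)}_k),
\]
where $S^k$ is the cyclic shift by $k$ and $D_i$ is a block diagonal contraction. The product $\tilde T^{(L)}_{k_L}\cdots\tilde T^{(1)}_{k_1}$ has nonzero blocks only at the positions $(g+\sum_ik_i,g)$. With the isometries $V_s=n^{-1}\mathbf 1_{n^2}\otimes I_s$ and $V_r=n^{-1}\mathbf 1_{n^2}\otimes I_r$, it follows that
\[
\bar J_k=\sum_{k_1+\dots+k_L=k}V_r^\T\,\tilde T^{(L)}_{k_L}\cdots\tilde T^{(1)}_{k_1}V_s .
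\]
This is a linear network with taps $\tilde T^{(i)}_k$, whose channel vectors are whole periodic images. Thus $\bar J\in\Sc$.

For the given network, mollify the activations. They remain $1$-Lipschitz, and the resulting maps converge uniformly to the action of $F$. Average their Jacobians against a fixed smooth, compactly supported probability density on periodic images. By convexity, the mean filters of these averages lie in $\Sc$. By integration by parts, they converge to $F$. Hence $F\in\Sc$.
\end{proof}

The next lemma supplies the networks for all our upper bounds on $\Rc$.

\begin{lemma}\label{lem:build}
Let $w_1,\dots,w_n\in\Dc$ with $n\le d$, let $a\in\ZZ^2$, and let $q_j=\mathrm{Bin}(N_j,\epsilon_j)$. Suppose that a filter has the form
\[
F(\omega)=\sum_{x\in\ZZ^n}\Big(\prod_jq_j(x_j)\Big)M(x)\,e^{\jmath(a+\sum_jx_jw_j)\cdot\omega}.
\]
Then $\Rc_L(F)\le\norm M_\cb$ for $L\ge C(1+|a|+\sum_jN_j)$.
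\end{lemma}
\begin{proof}
A factorization of $M$ gives
\[
F=e^{\jmath a\cdot\omega}Z_nH_n^{N_n}Z_{n-1}\cdots Z_1H_1^{N_1}Z_0,\qquad H_j=(1-\epsilon_j)I+\epsilon_jU_je^{\jmath w_j\cdot\omega}.
\]
Write $w_j=k'-k$ with $k,k'\in\Kc$. Then $H_j$ is the product of the layers $e^{-\jmath k\cdot\omega}I$ and $e^{\jmath k\cdot\omega}H_j$, each of tap sum one. The shift by $a$ is a product of at most $2|a|$ layers of tap sum one. Each $Z_j$ is a layer of tap sum $\norm{Z_j}$.
\end{proof}

\begin{lemma}\label{lem:integral}
Let $f(\theta)=e^\theta-1-\theta$ or $f(\theta)=\log\cosh(\theta/2)$. If $\gamma\ge1$ and $N\ge400\gamma^2$, then
\[
\int_\RR e^{\gamma|\theta|-Nf(\theta)}\,d\theta\le CN^{-1/2}.
\]
\end{lemma}
\begin{proof}
Both functions are at least $\frac1{10}\min\{\theta^2,|\theta|\}$. After the substitution $\theta=y/\sqrt N$, the exponent is at most $|y|/20-(|y|-1)/10$.
\end{proof}

The last lemma is a discrete form of the moving-knife procedure for fair division \cite{DS}.

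\begin{lemma}\label{lem:knife}
Let $\pi_{ij}\in[0,1]$ for $i\in[L]$ and $j\in[d]$, and put $\lambda_j=\sum_i\pi_{ij}$. After relabeling the indices $j$, one can split $[L]$ into consecutive, possibly empty, intervals $I_1,I_1',\dots,I_d,I_d'$ such that
\[
1+\sum_{i\in I}\pi_{ij}\ge c\,(1+\lambda_j)\qquad\text{for } I\in\{I_j,I_j'\}.
\]
\end{lemma}
\begin{proof}
Let $\ell(j,m)$ be the least $\ell\ge0$ with $\sum_{i\le\ell}\pi_{ij}\ge m\lambda_j/d$. For this $\ell$, the sum is at most $m\lambda_j/d+1$. Choose the labels successively, so that $j=m$ minimizes $\ell(j,m)$ among $j\ge m$. Put $\ell_m=\ell(m,m)$ and $\ell_0=0$. Then $\ell_{m-1}\le\ell(m,m-1)\le\ell_m$, so the weights $\pi_{im}$ on $(\ell_{m-1},\ell_m]$ add up to at least $\lambda_m/d-1$. Split this interval where half of its weight is first reached. Each part has weight at least $\max\{0,\lambda_m/(2d)-2\}$. Finally, extend the last interval to $L$.
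\end{proof}

\subsection{Proof of Theorem~\ref{thm:bank}}
The tap norms of a layer form the step distribution of a random walk, much as in the study of effective receptive fields \cite{Luo}. A bound on the size of each tap of $F$ would not be enough, so we control the factorization norm. We do this by extracting fair coin flips from the steps, a device from the theory of concentration functions (see \cite{AGKW}).

\begin{proof}
For the upper bound, take a representation \eqref{eq:bank} and let $q_j=\mathrm{Bin}(N,t_j/N)$ with $N$ large. Lemma~\ref{lem:build} applies to the array
\[
M_N(x)=M(x)\prod_j\frac{p_{t_j}(x_j)}{q_j(x_j)},
\]
defined on the finite support of $M$. Since $M_N\to M$ as $N\to\infty$, we get $\Rc(F)\le\norm M_\cb$.

For the lower bound, Lemma~\ref{lem:linear} and scaling reduce the claim to the following: if $F=F_L\cdots F_1$ with $W(F_i)=1$ for all $i$, then $\Gamma(F)\le C$.

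First, we lift the network to $\ZZ^d$. Let $k_i$ be the position of a tap of $F_i$ with the largest norm. Define an array $A_i$ supported on $\{0,\ev_1,\dots,\ev_d\}$ by
\[
A_i(0)=T^{(i)}_{k_i},\qquad A_i(\ev_j)=T^{(i)}_{k_i+w_j}.
\]
Every tap of $F_i$ occurs exactly once. The array $A=A_L*\dots*A_1$ is finitely supported in $\NN^d$, and
\begin{align}\label{eq:lift}
F(\omega)=\sum_xA(x)\,e^{\jmath(\sum_ik_i+\sum_jx_jw_j)\cdot\omega}.
\end{align}
Put $\pi_{ij}=\norm{A_i(\ev_j)}$ and $\lambda_j=\sum_i\pi_{ij}$. Note that $\pi_{ij}\le\norm{A_i(0)}$. Order the $w_j$ and choose the intervals as in Lemma~\ref{lem:knife}.

Second, we show that for every $\theta\in\RR^d$,
\begin{align}\label{eq:tilt}
\norm{e^{\theta\cdot x}A(x)}_\cb\le C\prod_{j=1}^d(1+\lambda_j)^{-1/2}\exp\big(d|\theta_j|+\lambda_j(e^{\theta_j}-1)\big).
\end{align}
Let $\vartheta=\sum_j|\theta_j|$, and define
\[
m_i=1+\sum_j\pi_{ij}(e^{\theta_j}-1),\qquad A_i^\theta(x)=\frac{e^{\theta\cdot x}A_i(x)}{m_i}.
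\]
The tap norms of $A_i^\theta$ add up to one, and $m_i\le e^\vartheta$. Moreover,
\begin{align}\label{eq:normalizer}
e^{\theta\cdot x}A(x)=\Big(\prod_im_i\Big)(A_L^\theta*\dots*A_1^\theta)(x),\qquad\prod_im_i\le\exp\sum_j\lambda_j(e^{\theta_j}-1).
\end{align}
For $i\in I_j\cup I_j'$, the taps of $A_i^\theta$ at $0$ and $\ev_j$ both have norm at least $\gamma_i=e^{-2\vartheta}\pi_{ij}$. We can therefore write $A_i^\theta$ as the expectation of a random array of the following kind. With probability $\gamma_i$, it consists of these two taps, each rescaled to norm $\frac12$. Otherwise it consists of one tap of $A_i^\theta$, rescaled to norm one and chosen in proportion to the remaining weight. Make these choices independently for all $i$. Let $N_j$ and $N_j'$ count the two-tap outcomes in $I_j$ and $I_j'$.

Fix an outcome. The convolution of the arrays in $I_j$ is a translate of an array on the $j$-th axis, whose tap norms are bounded by the weights of $\mathrm{Bin}(N_j,\frac12)$. The sum of the squares of these weights is at most their maximum, which is at most $(1+N_j)^{-1/2}$. The same holds for $I_j'$. The intervals are consecutive, so the convolution of all $L$ arrays is a translate of an array $M_d(x_d)\cdots M_1(x_1)$, in which $M_j$ is the convolution of the two arrays just described. By \eqref{eq:tensor}, \eqref{eq:conv}, convexity and independence,
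\begin{align}\label{eq:expect}
\norm{A_L^\theta*\dots*A_1^\theta}_\cb\le\prod_{j=1}^d\E(1+N_j)^{-1/4}\;\E(1+N_j')^{-1/4}.
\end{align}
Since $N_j$ is a sum of independent Bernoulli variables, Lemma~\ref{lem:knife} gives
\[
\E\frac1{1+N_j}=\int_0^1\E\,y^{N_j}\,dy\le\int_0^1e^{-(1-y)\E N_j}\,dy\le\frac2{1+\E N_j}\le\frac{Ce^{2\vartheta}}{1+\lambda_j},
\]
and likewise for $N_j'$. By Jensen's inequality, \eqref{eq:expect} is at most $Ce^{d\vartheta}\prod_j(1+\lambda_j)^{-1/2}$. Together with \eqref{eq:normalizer}, this proves \eqref{eq:tilt}.

Third, we divide by the Poisson weights. Set
\[
b_j=\lceil400(d+1)^2(1+\lambda_j)\rceil,\qquad t_j=\lambda_j+b_j,\qquad M(x)=\frac{A(x-b)}{\prod_jp_{t_j}(x_j)}\quad(x\in\NN^d).
\]
By \eqref{eq:lift}, the representation \eqref{eq:bank} holds with $a=\sum_ik_i-\sum_jb_jw_j$. Euler's integral for $x!$ reads
\[
\frac1{p_t(x)}=t\int_\RR e^{\theta x}\exp\big(\theta-t(e^\theta-1)\big)\,d\theta,\qquad x\in\NN.
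\]
Thus $M$ is an integral of the arrays $e^{\theta\cdot x}A(x-b)$. By translation invariance, their norms are $e^{\theta\cdot b}$ times the left side of \eqref{eq:tilt}. Using Lemma~\ref{lem:integral}, we obtain
\[
\norm M_\cb\le C\prod_j\frac{t_j}{\sqrt{1+\lambda_j}}\int_\RR e^{(d+1)|\theta|-b_j(e^\theta-1-\theta)}\,d\theta\le C\prod_j\frac{t_j}{\sqrt{(1+\lambda_j)b_j}}\le C,
\]
because $t_j\asymp b_j\asymp1+\lambda_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut}}
\begin{proof}[Proof of (i)]
The lattice $\ZZ u+\ZZ v$ has $n\le8\rho^2$ cosets in $\ZZ^2$. Choose their representatives $a_1,\dots,a_n$ in $\mu+[0,1)u+[0,1)v$, and define the $r\times ns$ array
\[
M_0(x,y)=\big[\,T_{a_1+xu+yv}\ \cdots\ T_{a_n+xu+yv}\,\big].
\]
It is supported in $|x|\le2\alpha$, $|y|\le2\beta$. Applying \eqref{eq:GT} and \eqref{eq:cuttaps} to each entry gives $\norm{M_0}_\cb\le Crs\norm F_{u,v}$. We have $F=F'P$, where
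\[
F'(\omega)=\sum_{x,y}M_0(x,y)\,e^{\jmath(a_1+xu+yv)\cdot\omega}
\]
and $P$ is the block column with blocks $e^{\jmath(a_i-a_1)\cdot\omega}I_s$. The filter $P$ copies its input $n$ times and shifts each copy a bounded distance. It is a product of at most $C$ layers, each of tap sum at most $C$. It remains to compute $F'$.

We use the classical argument for Bernstein's inequality. The triangle wave of period $8\alpha$ that equals $x$ on $[-2\alpha,2\alpha]$ has Fourier coefficients of absolute sum $2\alpha$. By modulation invariance, multiplication by $x$ therefore has norm at most $2\alpha$ on arrays with the above support. Summing the exponential series, multiplication by $e^{\theta x}$ has norm at most $e^{2\alpha|\theta|}$.

Let $N_1$ be the least even integer with $N_1\ge1600\alpha^2$, and let $q_1=\mathrm{Bin}(N_1,\frac12)$. For $|x|\le N_1/2$, the beta integral gives
\[
\frac1{q_1(N_1/2+x)}=\frac{N_1+1}4\int_\RR e^{\theta x}\cosh(\theta/2)^{-N_1-2}\,d\theta .
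\]
By Lemma~\ref{lem:integral}, division by $q_1(N_1/2+x)$ has norm at most $C\sqrt{N_1}\le C\alpha$ on these arrays. Define $N_2$ and $q_2$ from $\beta$ in the same way. Then the array
\[
M\Big(\frac{N_1}2+x,\frac{N_2}2+y\Big)=\frac{M_0(x,y)}{q_1(N_1/2+x)\,q_2(N_2/2+y)},
\]
set to zero where $M_0$ vanishes, satisfies $\norm M_\cb\le C\alpha\beta\norm{M_0}_\cb$. Apply Lemma~\ref{lem:build} to $F'$ with the directions $u,v$ and $a=a_1-(N_1u+N_2v)/2$. This gives the stated cost and depth.
\end{proof}

\begin{proof}[Proof of (ii)]
By Theorem~\ref{thm:bank}, there is a representation \eqref{eq:bank} and a factorization of $M$ with $\prod_j\norm{Z_j}\le C\Rc(F)$. Let $j_1$ maximize $t_j$, and let $j_2$ maximize $t_j$ among the $j$ with $w_j$ not parallel to $w_{j_1}$. Take the frame
\[
u=w_{j_1},\quad v=w_{j_2},\quad\alpha=\sqrt{t_{j_1}},\quad\beta=\sqrt{t_{j_2}},\quad\mu=a+\sum_jt_jw_j .
\]
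Fix the signs. At $k=a+\sum_jx_jw_j$ we have
\[
\pm\xi_k\pm\eta_k=\sum_j\theta_j(x_j-t_j)
\]
for certain numbers $\theta_j$. If $w_j$ is parallel to $u$, then $|\theta_j|\le C/\alpha$, and otherwise $|\theta_j|\le C/\beta$. In both cases $|\theta_j|\le Ct_j^{-1/2}$. Now use the identity
\[
p_t(x)\,e^{\theta(x-t)}=e^{t(e^\theta-1-\theta)}\,p_{te^\theta}(x).
\]
It shows that, up to a scalar factor of size at most $C$, the weighted filter is again of the form \eqref{eq:bank}, with the same $M$ and with rates $t_j'=t_je^{\theta_j}\asymp t_j$.

Freeze all the $x_j$ except $x=x_{j_1}$ and $y=x_{j_2}$. The Poisson weights of the frozen variables add up to one, so it suffices to bound the cut norm of each slice. A slice is supported on one coset of $\ZZ u+\ZZ v$. If $j_1<j_2$, its taps are
\[
p_{t'_{j_1}}(x)\,p_{t'_{j_2}}(y)\;Z''U_{j_2}^yZ'U_{j_1}^xZ,\qquad\norm{Z''}\,\norm{Z'}\,\norm Z\le C\Rc(F),
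\]
and the case $j_1>j_2$ is symmetric. Consequently the sums over $x$ and $y$ in \eqref{eq:cuttaps} separate. For $|\phi|\le1$ and $|\zeta|=1$,
\[
\Big|\sum_{x\ge0}p_t(x)\phi_x\zeta^x\Big|=\Big|\int_{-\pi}^\pi\phi(\tau)\,e^{t(\zeta e^{\jmath\tau}-1)}\frac{d\tau}{2\pi}\Big|\le\int_{-\pi}^\pi e^{t(\cos\tau-1)}\frac{d\tau}{2\pi}\le Ct^{-1/2}.
\]
By the spectral theorem, the same bound holds with a unitary in place of $\zeta$. Hence each slice has cut norm at most $C\Rc(F)/(\alpha\beta)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:formula}]
The upper bound follows from (i). For the lower bound, take the frame of (ii) and let $Q$ be the largest of the four weighted cut norms, so that $\alpha\beta Q\le C\Rc(F)$. Averaging over the signs replaces the weight by $\cosh\xi_k\cosh\eta_k$. The contraction property then gives $y:=Q/\norm F_{u,v}\ge1$. By \eqref{eq:cutbasic},
\begin{align}\label{eq:decay}
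e^{|\xi_k|+|\eta_k|}\norm{T_k}\le Q\le y\norm F_\infty\qquad\text{for all }k.
\end{align}
Therefore the frame covers $F$ once $\alpha$ and $\beta$ are multiplied by $1+\log y+\log\kappa(F)$. It follows that
\[
\Phi(F)\le\frac{(1+\log y+\log\kappa(F))^2}{y}\,\alpha\beta Q\le C(1+\log\kappa(F))^2\,\Rc(F).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reshape}}
We work with a factorization norm in the spirit of Blecher and Paulsen \cite{BP}, and with the degree-one lossless blocks of filter bank theory \cite{Vaid}. The signal is tensored with a fixed unit vector that depends on $\omega$. Each layer consumes this vector in one direction and recreates it in the other, so that a loss occurs only at the two ends of the network.

\begin{proof}
For $i=1,2$, let $E_i(\omega)=h^{-1/2}(e^{\jmath l\omega_i})_{l=-\rho}^\rho$, a unit column vector. For $\{i,j\}=\{1,2\}$ and any real matrix $Y$ of suitable size,
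\begin{align}\label{eq:reshape}
B\big((E_i^\Hh\otimes I)\,Y\,(E_j\otimes I)\big)\le\norm Y,
\end{align}
because one of the two block matrices in the definition of $B$ is $Y/h$ with its block rows reversed. Call $G=(E_i^\Hh\otimes I)Y(E_i\otimes I)$, with the same index on both sides, an \emph{elementary factor} of price $\norm Y$. Let $\Nc(F)$ be the infimum of the product of the prices over all factorizations of $F$ into elementary factors.

First, we turn such a factorization into a network. For $G$ as above and $j\ne i$, the layer
\[
H=E_j\otimes\big[(E_i^\Hh\otimes I)Y\big]\qquad\text{satisfies}\qquad H\,(E_i\otimes I)=(E_j\otimes I)\,G .
\]
We have $H=(E_i^\Hh\otimes I)\,\Pi\,(I_h\otimes Y)(E_j\otimes I)$, where $\Pi$ swaps the two tensor factors $\RR^h$. So $B(H)\le\norm Y$ by \eqref{eq:reshape}. The choice $Y=I$ exchanges $E_i$ for $E_j$ at price one. Start with the layer $E_1\otimes I$, apply the elementary factors in turn with exchanges where needed, and end with the appropriate layer $E_i^\Hh\otimes I$. The two end layers have $B=\sqrt h$. Hence $\prod_iB(F_i)$ is at most $h$ times the product of the prices. It remains to show that $\Nc(F)\le\norm F_\infty$.

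The functional $\Nc$ is homogeneous and submultiplicative. For a constant matrix $Z$, the choice $Y=I_h\otimes Z$ gives $\Nc(Z)\le\norm Z$. Also,
\[
\Nc(F\oplus F')\le\max\{\Nc(F),\Nc(F')\}.
\]
Indeed, if both values are below one, we can scale all factors to have price at most one. Adding an identity summand preserves this property, and $F\oplus F'=(F\oplus I)(I\oplus F')$.

Second, we show that shifts are free. Put $z=e^{\jmath\omega_i}$. For a Laurent polynomial $G=\sum_{|l|\le1}G_lz^l$ with real square coefficients, define
\[
Y(G)=\Big[\frac{h}{h-|l'-l|}\,G_{l'-l}\Big]_{l,l'=-\rho}^\rho .
\]
Then $G=(E_i^\Hh\otimes I)Y(G)(E_i\otimes I)$. The map $Y$ is linear, with $Y(I)=I$ and $Y(G^\Hh)=Y(G)^\T$. Let $P_\tau$ be the orthogonal projection of $\RR^2$ onto $(\cos\tau,\sin\tau)$, and let $V_\tau=zP_\tau+I-P_\tau$. The polynomial $G=V_{\tau+\epsilon}V_\tau^\Hh$ is unitary for $|z|=1$, and $G-I=O(\epsilon)$ uniformly in $\tau$. Hence
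\[
G+G^\Hh-2I=-(G-I)^\Hh(G-I)=O(\epsilon^2),
\]
and so
\[
Y(G)^\T Y(G)=I+Y(G+G^\Hh-2I)+Y(G-I)^\T Y(G-I)=I+O(\epsilon^2).
\]
The matrix $\mathrm{diag}(z^{-1},z)=V_{\pi/2}V_0^\Hh$ is a product of $N$ such factors with $\epsilon=\pi/(2N)$. Their total price is at most $(1+C/N^2)^N$, which tends to one. Multiplying by constant unit vectors on both sides gives $\Nc(z^{\pm1})\le1$.

Third, let $P=N^{-1}(e^{\jmath k\cdot\omega})_{k\in[N]^2}$. This column is a diagonal matrix of shifts applied to a constant unit vector. Thus $\Nc(P\otimes I)\le1$, and likewise $\Nc(P^\Hh\otimes I)\le1$. For large $N$, let $F^N$ be the filter with taps
\[
T^N_k=\frac{T_k}{\chi_N(k_1)\chi_N(k_2)}
\]
on the support of $F$, and let $Z=[T^N_{k'-k}]_{k,k'\in[N]^2}$. Counting the pairs with a given difference shows that $F=(P^\Hh\otimes I)Z(P\otimes I)$. The matrix $Z$ is a finite section of a convolution of norm $\norm{F^N}_\infty$. Therefore $\Nc(F)\le\norm Z\le\norm{F^N}_\infty$, which tends to $\norm F_\infty$.

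Finally, suppose that $F_L\cdots F_1=1$. If $L=1$, then $B(F_1)=h$. Let $L\ge2$. The layer $F_1$ has one input channel, so both of its reshaped matrices have rank at most $h$. Their squared Frobenius norm is the mean of $\norm{F_1(\omega)}^2$, and this mean is therefore at most $B(F_1)^2/h$. The same holds for $F_L$. Average the inequality
\[
1\le\norm{F_L(\omega)}\,\norm{F_1(\omega)}\prod_{1<i<L}B(F_i)
\]
over $\omega$ and apply the Cauchy--Schwarz inequality. This gives $\prod_iB(F_i)\ge h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}}
\begin{proof}
In the lower bounds we use the frame of Theorem~\ref{thm:cut}(ii). As before, $Q$ is the largest of the four weighted cut norms, so $\Rc(F)\ge c\alpha\beta Q$.

(i) The function $F$ is the average of two translates of a product of Fej\'er kernels. It is nonnegative, has mean one, and satisfies $\norm F_\infty\ge m^2/2$. By \eqref{eq:cutbasic} and Theorem~\ref{thm:cut}(i), $\norm F_\infty\le\Rc(F)\le Cm^2$.

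(ii) Write $k=xu+yv$ with real $x,y$. Applying \eqref{eq:decay} at the two taps gives $Q\ge\exp(\frac{|x|}{2\alpha}+\frac{|y|}{2\beta})$. Hence
\[
\alpha\beta Q\ge\big(1+|x|/2\big)\big(1+|y|/2\big).
\]
Conversely, for any pair $u,v$, the scales $1+|x|$ and $1+|y|$ give a covering frame, and the cut norm is at most $2$. So
\[
\Rc(F)\asymp\min_{u,v}\,(1+|x|)(1+|y|).
\]
The claim follows because $\max\{|x|,|y|\}\asymp|k|$, $|y|\asymp\mathrm{dist}(k,\RR u)$ and $|x|\asymp\mathrm{dist}(k,\RR v)$.

(iii) The upper bound follows from Theorem~\ref{thm:cut}(i) and \eqref{eq:cutbasic}. There are finitely many admissible lines, so for large $m$ some $k\in[0:m-1]^2$ has $\delta(k)\ge cm$. Now apply (ii).

(iv) We may assume that $m$ is large. Take the coordinate directions for $u,v$. Since $\sum|\phi_x|^2\le1$ and $\sum|\psi_y|^2\le1$, the cut norm is at most the spectral norm of the $m\times m$ matrix of taps. This is at most $3\sqrt m$ with probability at least $1-Ce^{-cm}$ \cite{Versh}. Theorem~\ref{thm:cut}(i) then gives $\Rc(F)\le Cm^{5/2}$.

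For the lower bound, let $a$ be a lattice point nearest to the center of the support, and let $\ell=\lfloor m/(20\rho)\rfloor$. For each non-parallel pair $u,v\in\Dc$ and each sign $\sigma$, define a filter $F^\sigma$ by
\[
T^\sigma_k=\chi_\ell(x)\,\chi_\ell(y-2\sigma\ell)\,T_k,\qquad k=a+xu+yv,\quad x,y\in\RR.
\]
The cutoff is supported inside the $m\times m$ square.

We claim that $\E\norm{F^\sigma}_{u,v}\ge c\sqrt m$. For every $\ell$, there is a trigonometric polynomial with $\ell$ consecutive coefficients $\pm1$ and modulus at most $5\sqrt\ell$ \cite{Rudin}. So we can choose $\psi$ with $|\psi|\le1$ and $\psi_y=\pm1/(5\sqrt\ell)$ at $\ell$ consecutive integers $y$ where $\chi_\ell(y-2\sigma\ell)\ge\frac12$. The variables
\[
g_x=\sum_{y\in\ZZ}T^\sigma_{a+xu+yv}\,\psi_y,\qquad x\in\ZZ,
\]
are independent centered Gaussians, with total variance at least $c\ell$. Taking the supremum over $\phi$ in \eqref{eq:cuttaps} gives
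\[
\norm{F^\sigma}_{u,v}\ge\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_xg_xe^{\jmath x\tau}\Big|\,d\tau .
\]
For each $\tau$, the real or the imaginary part of the sum is a Gaussian of variance at least $c\ell$. This proves the claim.

By \eqref{eq:cutbasic} and Parseval's identity, $\norm{F^\sigma}_{u,v}$ is a $1$-Lipschitz function of the taps of $F$. Gaussian concentration \cite{Versh} shows that, with probability at least $1-Ce^{-cm}$, we have $\norm{F^\sigma}_{u,v}\ge c\sqrt m$ for all $u,v,\sigma$ simultaneously.

On this event, consider the frame of Theorem~\ref{thm:cut}(ii). We have $\eta_k=(y-y_0)/\beta$ for some $y_0\in\RR$. Choose $\sigma$ with $\sigma y_0\le0$. Then $\sigma\eta_k\ge\ell/\beta$ on the support of $F^\sigma$, and therefore
\[
T_k^\sigma=e^{-\ell/\beta}\cdot\frac{\chi_\ell(x)\,\chi_\ell(y-2\sigma\ell)\,e^{-|\sigma\eta_k-\ell/\beta|}}{\cosh\xi_k}\cdot\big(e^{\sigma\eta_k}\cosh\xi_k\;T_k\big).
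\]
The last factor defines a filter of cut norm at most $Q$. The contraction property gives $\norm{F^\sigma}_{u,v}\le e^{-\ell/\beta}Q$. Since $\alpha\ge\beta$ and $\beta^2e^{\ell/\beta}\ge\ell^2/2$, we conclude that
\[
\Rc(F)\ge c\,\beta^2e^{\ell/\beta}\sqrt m\ge c\,m^{5/2}.\qedhere
\]
\end{proof}

\section{Extensions and Discussions}\label{sec:discussion}
\subsection{Finite Depth}
For an $m\times m$ target containing the origin, the networks of Theorem~\ref{thm:cut}(i) have depth $O(m^2)$, although depth $O(m)$ already gives a large enough receptive field. Almost all of this depth is needed. By Lemma~\ref{lem:linear}, each tap norm of $F$ is at most $\prod_iW(F_i)$ times the corresponding point probability of a sum of $L$ independent steps in $\Kc$. One of the points $0$ and $k$ lies at distance at least $|k|/2$ from the mean of this sum. Hoeffding's inequality therefore gives
\[
\Rc_L(1+e^{\jmath k\cdot\omega})\ge e^{c|k|^2/L}.
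\]
A polynomial cost thus requires depth of order at least $|k|^2/\log|k|$.

\subsection{Higher Dimensional Convolution}
The proofs of Lemma~\ref{lem:linear} and Theorem~\ref{thm:bank} do not depend on the spatial dimension. They apply on $\ZZ^D$ with $d=(2h-1)^D-1$ and with constants depending on $h$ and $D$. The upper bound in Theorem~\ref{thm:cut} rests on Grothendieck's theorem, which has no general trilinear version \cite[Section 20]{Pisier}. We make no claim about a cut norm formula for $D\ge3$.

\subsection{Limitations}
Our targets are linear, although the networks need not be. Strides, dilations and unpenalized skip connections lie outside the model. The constants are large and have not been optimized. Finally, the results describe the least penalty at which a target can be represented, and we have not studied whether training finds such a representation.

\end{document}
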